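# A Limit to Existence Theorems for NCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bidard's theorem on two-block nonlinear complementarity problems gives a condition on a homogeneous first block under which a solution exists for every continuous second block satisfying a copositivity inequality. We find the weakest such condition when the first block has one inequality. We show that it is undecidable, for rational piecewise linear data, when the first block has two inequalities or the second has five.

**AMS Classification.** 90C33, 03D35

In complementarity theory, many existence theorems follow from an alternative in the manner of Eaves ([6]). Bidard ([2]) derives such an alternative from the Gale-Nikaido-Debreu lemma and applies it to the nonlinear complementarity problem (NCP)

$$f(x)\ge c\quad[y],\qquad\qquad g(y)\ge d\quad[x].\tag{1}$$

The unknowns are $x\in R^n_+$ and $y\in R^m_+$, and each slack must be orthogonal to the vector in brackets. A linear ancestor of his result is due to Dantzig and Manne ([5]).

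**Bidard's Theorem** ([1]; [2], Corollary 2). *Let $f:R^n_+\to R^m$ and $g:R^m_+\to R^n$ be continuous. Problem (1) has a solution if*

*(i) $x^Tg(y)+y^Tf(x)\ge0$ for all $x,y\ge0$;*

*(ii) $f$ is homogeneous of degree one;*

*(iii) $d^Tx<0$ whenever $x\ge0$, $x\neq0$ and $f(x)\ge0$;*

*(iv) every component of $c$ is negative.*

Function $g$ appears in (i) only. Throughout, $f$ is continuous and (ii) and (iv) hold. Call $g$ *admissible* if it is continuous and satisfies (i). Call the triple $(f,c,d)$ *universally solvable* if (1) has a solution for every admissible $g$. The theorem says that (iii) implies universal solvability, and we ask how far (iii) can be weakened.

If $f(x)=Mx$ is linear, there is little to gain. Function $g(y)=-M^Ty$ is admissible, and the feasibility of $g(y)\ge d$ already forces (iii) with a weak inequality. For nonlinear $f$, Theorem 1 gives the exact condition when $m=1$. The main result, Theorem 2 with Corollary 1, is that for $m=2$ and rational piecewise linear $f$, the universally solvable triples are not recursively enumerable. Thus every substitute for (iii) that can be verified by an algorithm, or by a finite certificate, misses infinitely many of them. Theorem 3 and Corollary 2 give the same conclusion for $n=5$ with $m$ variable, and for $m=3$ even if only homogeneous functions $g$ are considered.

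The existence theorems for copositive problems in [1], [2], [9] and [10] give sufficient conditions, and we know of no earlier limit of this kind to their improvement. The closest result is due to Franek and Krčál ([7]), who ask whether all perturbations of a given size of a piecewise linear system have a root. That question is undecidable for some underdetermined systems, but decidable for square ones. Problem (1) is square, and its difficulty comes from the fact that $g$ depends on $y$ alone. We rely on the undecidability theorems of Novikov and Boone ([12], [3]) and of Čadek et al. ([4]). The use of loops and carried maps in reductions comes from distributed computing ([8], [11]). What is new is their realization in problem (1).

Let $\|x\|=\sum_i|x_i|$ and $u=(1,\dots,1)$, and let $S_n$ be the unit simplex of $R^n$, with vertices $e_j$. A function is *rational piecewise linear* if it is linear on the cone over each simplex of a rational triangulation of the unit simplex, with rational values at the vertices. These data are the input of an algorithm. Complexes are finite simplicial complexes, and a complex is identified with the set of vectors of the unit simplex whose support is one of its simplices.

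A nonempty set $Z$ of indices is *allowed at* $y$ if

$$y^Tf(x)+d^Tx>0\quad\text{for all }x\in S_n\text{ with }\operatorname{supp}x\subset Z .$$

Nonempty subsets of an allowed set are allowed, and the points at which $Z$ is allowed form a convex set. Writing $w(y)=g(y)-d$, condition (i) becomes

$$y^Tf(x)+d^Tx\ \ge\ -x^Tw(y).\tag{2}$$

Hence, for admissible $g$, the set $\{j;\ w_j(y)<0\}$ is empty or allowed at $y$. The first lemma is a converse. Applied to empty sets, it also shows that admissible functions always exist.

**Lemma 1** *Let $F_1,\dots,F_n$ be closed subsets of $R^m_+$ such that, for every $y$, the set $\{j;\ y\in F_j\}$ is empty or allowed at $y$. There is an admissible $g$ such that $g_j<d_j$ on $F_j$ for each $j$, and (i) is strict for $x\ne0$.*

**Proof.** Let $\rho_j(y)=\min(1,\operatorname{dist}(y,F_j))$, and fix $y_0$. On $S_n$, function $x^T\rho(y_0)$ is nonnegative, and $y_0^Tf(x)+d^Tx$ is positive wherever it vanishes. By compactness, there are positive scalars $\varepsilon,\mu$ such that

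$$\forall x\in S_n\qquad y^Tf(x)+d^Tx-\varepsilon+\mu\,x^T\rho(y)>0\tag{3}$$

holds at $y_0$, and therefore near $y_0$. Since (3) is affine in $(\varepsilon,\mu)$, a partition of unity gives continuous positive functions $\varepsilon(y),\mu(y)$ satisfying it everywhere. Take $g(y)=d-\varepsilon(y)u+\mu(y)\rho(y)$. ■

In particular, if the sets $F_j$ cover $R^m_+$, then $g(y)\ge d$ is infeasible and the triple is not universally solvable.

**Theorem 1** *Let $m=1$. The triple $(f,c,d)$ fails to be universally solvable if and only if there are indices $i,j$, possibly equal, and a scalar $y\ge0$ such that $d_i>0$, $f(e_j)\ge0$ and $\{i,j\}$ is allowed at $y$.*

**Proof.** Let $i,j,y$ be as stated. The set $\{i\}$ is allowed at $0$ and at $y$, hence on $[0,y]$. The set $\{j\}$ is allowed on $[y,\infty)$ because $f(e_j)\ge0$. Apply Lemma 1 to these two intervals, or to their union if $i=j$.

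Conversely, let (1) have no solution for some admissible $g$, and let $I=\{i;\ d_i>0\}$. By (i), $g(0)\ge0$. Since $(0,0)$ is not a solution, $I$ is nonempty and $\varphi=\min_{i\in I}w_i$ is negative at $0$.

If $f(e_i)\ge0$ for some $i\in I$, take $j=i$ and $y=0$. Otherwise (2) shows that $\varphi$ tends to $+\infty$, so it has a first zero $y^*>0$. Choose $k\in I$ with $w_k(y^*)=0$. Vector $x=(c/f(e_k))e_k$ satisfies $f(x)=c$. Since $(x,y^*)$ is not a solution, $w_j(y^*)<0$ for some $j\notin I$.

For $y$ slightly below $y^*$ we have $w_j(y)<0$, and $w_i(y)<0$ for some $i\in I$. Thus $\{i,j\}$ is allowed at $y$. Finally, $yf(e_j)+d_j>0$ and $d_j\le0$ give $f(e_j)>0$. ■

For rational piecewise linear data, the criterion amounts to $n^2$ systems of linear inequalities in one unknown, and is checked in polynomial time. It is much weaker than (iii). For instance, $f(x)=4\min(x_1,x_2)-x_1-x_2$ and $d=(1,1)$ give a universally solvable triple, although $f(1,1)>0$ and $d^T(1,1)>0$.

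The next two theorems share a construction. Let the $n$ indices consist of a nonempty set $P$ and one more index $\nu$. Put

$$c=-u,\qquad d_j=1\ \ (j\in P),\qquad d_\nu=-1 .$$

A *test* is an inequality $\ell(y)=a^Ty+\delta>0$ with rational coefficients and $\delta\neq0$, attached to a set $Z$ of at least two indices. We require $\delta>0$ if $\nu\notin Z$.

Suppose given a scalar $\alpha\in\{2,9\}$ and a finite list of tests $(Z_k,\ell_k)$. Choose distinct rational points $x^k\in S_n$ such that $x^k$ has support $Z_k$ and $d^Tx^k$ has the sign of $\delta_k$. This is possible because $d^Tx=1-2x_\nu$ on $S_n$. Successive stellar subdivisions at these points give a triangulation of $S_n$ whose vertices are the $e_j$ and the $x^k$. Define the rational piecewise linear function $f$ by

$$f(e_j)=-u\ \ (j\in P),\qquad f(e_\nu)=\alpha u,\qquad f(x^k)=\frac{d^Tx^k}{\delta_k}\,a_k .$$

At these vertices, $y^Tf(x)+d^Tx$ equals respectively $1-\|y\|$, $\alpha\|y\|-1$ and a positive multiple of $\ell_k(y)$. Each face of $S_n$ is a union of simplices of the triangulation. Therefore $Z$ is allowed at $y$ if and only if the following three conditions hold:

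- $\|y\|<1$ if $Z$ meets $P$;
- $\|y\|>1/\alpha$ if $\nu\in Z$;
- $y$ passes every test attached to a subset of $Z$.

**Lemma 2** *For such a triple, let (1) have no solution for some admissible $g$, and let $\varphi=\min_{j\in P}w_j$.*

*(a) $\varphi(0)<0$, and $\varphi(y)\ge0$ for $\|y\|\ge1$.*

*(b) If $\varphi(y)=0$, then $\|y\|>1/\alpha$ and, for some $j\in P$, $y$ passes all tests attached to $\{j,\nu\}$.*

*(c) There is a continuous $\sigma:R^m_+\to S_n$ such that $\sigma(y)=e_\nu$ if $\varphi(y)\ge0$, while the support of $\sigma(y)$ meets $P$ and is allowed at $y$ if $\varphi(y)<0$.*

**Proof.** Since $g(0)\ge0$, we have $w_\nu(0)>0$. Hence $\varphi(0)<0$, as otherwise $(0,0)$ would be a solution. Inequality (2) at $x=e_j$ gives $\varphi(y)\ge\|y\|-1$. This proves (a).

Let $\varphi(y)=w_j(y)=0$ with $j\in P$. Since $f(e_j)=c$, the pair $(e_j,y)$ would be a solution if $w_\nu(y)\ge0$. Therefore $w_\nu(y)<0$. Inequality (2) at $e_\nu$ and at the points $x^k$ with support $\{j,\nu\}$ gives (b).

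For (c), consider the vector with coordinates $\max(-w_j,0)$ for $j\in P$ and $\max(-w_\nu,0)+\max(\varphi,0)$ for $\nu$. It never vanishes, because $\varphi=0$ implies $w_\nu<0$. Let $\sigma$ be this vector divided by its norm. Where $\varphi<0$, its support is $\{j;\ w_j<0\}$, which is allowed. ■

We now take $m=2$. The tests will confine the zeros of $\varphi$ to a corridor shaped like the letter Z, whose lower bend records a given loop.

**Theorem 2** *Given a complex $K$ and a simple edge cycle $\gamma$ of $K$, one can compute a triple with $m=2$, $c=(-1,-1)$, $d=(1,\dots,1,-1)$ and $f$ rational piecewise linear, such that:*

*(a) if $\gamma$ is not contractible in $K$, the triple is universally solvable;*

*(b) if $\gamma$ is contractible in $K$, there is an admissible $g$ for which $g(y)\ge d$ is infeasible.*

**Proof.** Write $\gamma=v_0v_1\dots v_kv_0$, with $k\ge2$. Add to $K$ a new vertex $v_{k+1}$ and the edge $v_kv_{k+1}$. Call the resulting complex $K'$ and its vertex set $P$. It contains the two arcs

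$$L=v_0v_1\dots v_kv_{k+1},\qquad T=v_0v_kv_{k+1}.$$

For $y\ne0$ we use the coordinates $t=8y_1/\|y\|\in[0,8]$ and $s=1/\|y\|>0$, so that the origin corresponds to $s=\infty$. Inequality $\beta t+\beta'+\delta s>0$ is equivalent to $8\beta y_1+\beta'\|y\|+\delta>0$. Thus a rational open half-plane of the $(t,s)$ plane with a non-vertical boundary defines a test, and $\delta>0$ for an upper half-plane.

Let $\Gamma$ be the broken line through

$$A=(0,2),\quad B=(7,2),\quad C=(1,8),\quad D=(8,8).$$

The segment $BC$ lies on the line $t+s=9$. For $E$ equal to $AB$, $BC$, $CD$ or $B$, let $N(E)$ be the set of points of the $(t,s)$ plane at $\ell_1$-distance less than $1/2$ from $E$. It is an open convex polygon whose sides have slopes $0$ or $\pm1$, so membership in it is a finite set of tests. Let $N$ be the union of these four polygons.

Take $\alpha=9$. A singleton of $P$ is then allowed when $s>1$ or $y=0$, and $\{\nu\}$ is allowed when $s<9$. Attach the following tests.

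- **(T1)** To $Z\subset P$ with at least two elements: $s>10$ if $Z$ is not a simplex of $K'$; $s+4t>20$ if $Z$ is a simplex of $K'$ but not of $T$.
- **(T2)** To $\{v_0,\nu\}$, $\{v_k,\nu\}$ and $\{v_{k+1},\nu\}$: membership in $N(AB)$, $N(BC)$ and $N(CD)$ respectively. To $\{v_i,\nu\}$ with $0<i<k$: membership in $N(B)$.
- **(T3)** To $Z\cup\{\nu\}$, where $Z\subset P$ is nonempty and is not a simplex of $L$: the impossible test $-1>0$.

*Proof of (a).* Suppose that (1) has no solution for some admissible $g$, and take $\varphi$ and $\sigma$ from Lemma 2. We show that $\gamma$ is contractible. By Lemma 2(b), $\varphi$ does not vanish outside $N$.

Consider the rectangle $Q=[3,8]\times[1,7]$. By (T1) and (T3), $\sigma$ maps $Q$ into the complex $X=K'\cup(\nu*L)$, where $\nu*L$ is the cone over $L$ with apex $\nu$. The loop $\sigma|_{\partial Q}$ is therefore contractible in $X$. We identify this loop.

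The bottom, right and top sides of $Q$ avoid $N$, and $\varphi\ge0$ on the bottom side. Hence $\varphi>0$ and $\sigma=e_\nu$ on these three sides. The path that goes horizontally from $(3,4)$ to $(0,4)$, and then along $t=0$ to the origin, also avoids $N$. Hence $\varphi(3,4)<0$. As $(3,4)\notin N$, the support of $\sigma(3,4)$ lies in $P$.

On the left side of $Q$ we have $s+4t\le19$, so the only allowed subsets of $P$ are singletons and edges of $T$. Among the sets that contain $\nu$ and meet $P$, only $\{v_0,\nu\}$ can be allowed for $s\le4$, and only $\{v_k,\nu\}$ for $s\ge4$. A path starting or ending at $e_\nu$ cannot visit an isolated vertex other than $\nu$. Consequently:

- for $1\le s\le4$, $\sigma$ runs in the tree $T\cup v_0\nu$, from $\nu$ to a point of $T$;
- for $4\le s\le7$, $\sigma$ runs in the tree $T\cup v_k\nu$, from that point back to $\nu$.

Thus $\sigma|_{\partial Q}$ is, up to orientation, homotopic in $X$ to the edge loop $\nu v_0v_k\nu$.

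Since $L$ is an arc, the cone $\nu*L$ retracts onto $L$. This gives a retraction of $X$ onto $K'$. It sends the path $v_k\nu v_0$ to a path in $L$, which is homotopic to $v_kv_{k-1}\dots v_0$. Hence $\gamma$ is contractible in $K'$, and also in $K$, which is a retract of $K'$.

*Proof of (b).* The quadrant $R^2_+$ is the union of the two closed sets

$$U=\{s\ge2,\ t+s\le9\}\cup\{s\ge8\}\cup\{y=0\},\qquad V=\{s\le2\}\cup\{s\le8,\ t+s\ge9\},$$

whose intersection is $\Gamma$. Let $\Delta\subset U$ be the triangle with vertices $(5,2)$, $B$ and $(5,4)$. Let $U'$ be the closure of $U\setminus\Delta$. It meets $\Delta$ along the vertical side of $\Delta$.

We define a continuous map $\tau:U\to K'$, starting with $\Gamma$. As a point travels from $A$ to $D$, its image

1. stays at $v_0$;
2. runs along $L$ from $v_0$ to $v_k$ while the point crosses a short arc around $B$, contained in $N(B)$;
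3. stays at $v_k$;
4. runs along the edge $v_kv_{k+1}$ while the point crosses a short arc around $C$, contained in $N(BC)\cap N(CD)$;
5. stays at $v_{k+1}$.

On the vertical side of $\Delta$, let $\tau$ run along the edge $v_0v_k$. Then $\tau|_{\partial\Delta}$ is the loop $\gamma$, so it extends to a map $\Delta\to K$. The values already prescribed in $U'$ lie in the arc $T$, so the Tietze theorem extends them to a map $U'\to T$.

For $y\in U$, the support of $\tau(y)$ is allowed at $y$. Indeed $s\ge2$ on $U$, we have $s+4t\ge22$ on $\Delta$, and the edges of $T$ carry no test. For $y\in\Gamma$, the set $\operatorname{supp}\tau(y)\cup\{\nu\}$ is also allowed. There $s\le8$, the support is a simplex of $L$, and the tests (T2) hold because $N(B)\subset N(AB)\cap N(BC)$. Finally, $\{\nu\}$ is allowed on $V$.

The closed sets

$$F_j=\{y\in U;\ \tau_j(y)=\max_i\tau_i(y)\}\ \ (j\in P),\qquad F_\nu=V$$

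therefore satisfy the hypothesis of Lemma 1. They cover $R^2_+$, which proves (b). ■

**Corollary 1** *The set of universally solvable triples with $m=2$, $c=(-1,-1)$, $d=(1,\dots,1,-1)$ and $f$ rational piecewise linear is not recursively enumerable. In particular, it is undecidable.*

**Proof.** There is a finitely presented group in which no algorithm decides whether a word represents the identity ([12], [3]). The words that do represent it can be enumerated, so the other words cannot.

Triangulate the presentation complex of this group. A word gives a closed edge path $p_0\dots p_kp_0$, which we may lengthen by backtracking so that $k\ge2$. Add new vertices $v_0,\dots,v_k$ and the triangles $v_ip_ip_{i+1}$ and $v_iv_{i+1}p_{i+1}$, with indices modulo $k+1$. This attaches a mapping cylinder. Its free boundary $v_0\dots v_kv_0$ is a simple cycle, contractible exactly when the word represents the identity. Apply Theorem 2. ■

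Function $g$ in Theorem 2(b) need not be homogeneous, and $n$ grows with $K$. The next result deals with both points.

Let $P$ be a finite set. For each nonempty $J\subset\{1,\dots,m\}$, let $K_J$ be a nonempty complex with vertices in $P$, and assume $K_J\subset K_{J'}$ whenever $J\subset J'$. A *carried map* is a continuous map $\tau$ on $S_m$ such that $\tau(\theta)\in K_{\operatorname{supp}\theta}$ for all $\theta$.

**Theorem 3** *Given such a family, one can compute a triple with $n=|P|+1$, $c=-u\in R^m$, $d=(1,\dots,1,-1)$ and $f$ rational piecewise linear, such that:*

*(a) if there is no carried map, the triple is universally solvable;*

*(b) if there is a carried map, there is an admissible $g$, rational piecewise linear and hence homogeneous of degree one, for which $g(y)\ge d$ is infeasible.*

**Proof.** Take $\alpha=2$. For each $J$ and each nonempty $Z\subset P$ that is not a simplex of $K_J$, consider the test

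$$\ell_J(y)=1-4\|y\|+6m\sum_{i\notin J}y_i>0 .$$

Attach it to $Z$ if $|Z|\ge2$, and to $Z\cup\{\nu\}$ if $|Z|=1$.

*Proof of (a).* Suppose that (1) has no solution for some admissible $g$. By Lemma 2, $\varphi<0$ on $\{\|y\|\le1/2\}$. Let $\theta\in S_m$ have support $J$.

For $1/2\le r\le1$, the point $r\theta$ fails the test $\ell_J>0$. The path $r\mapsto\sigma(r\theta)$ therefore lies in the disjoint union of the cone $\nu*K_J$ and the isolated vertices of $P$ outside $K_J$. It ends at $e_\nu$, so it lies in the cone. At $r=1/2$ its support is allowed, and hence does not contain $\nu$. Thus $\sigma(\theta/2)\in K_J$, and $\theta\mapsto\sigma(\theta/2)$ is a carried map.

*Proof of (b).* Let $\tau$ be a carried map and $Y=\{y\ge0;\ \|y\|=3/4\}$. For $y=3\theta/4\in Y$, let $\hat\theta\in S_m$ be proportional to the vector with coordinates $\max(\theta_i-1/(2m),0)$. Let $I$ be its support, and put $\hat\tau(y)=\tau(\hat\theta)\in K_I$.

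The set $\operatorname{supp}\hat\tau(y)\cup\{\nu\}$ is allowed at $y$. Indeed, a test $\ell_J>0$ attached to one of its subsets comes from a simplex of $K_I$ that is not in $K_J$. Hence $I\not\subset J$, so $\sum_{i\notin J}y_i>3/(8m)$ and $\ell_J(y)>1-3+9/4>0$.

Apply Lemma 1 with $F_\nu=Y$ and $F_j=\{y\in Y;\ \hat\tau_j(y)=\max_i\hat\tau_i(y)\}$. We obtain a function $g$ such that, for $y\in Y$ and $x\in S_n$,

$$x^Tg(y)+y^Tf(x)>0,\qquad \min_{j\in P}g_j(y)<1,\qquad g_\nu(y)<-1 .$$

By compactness, these inequalities persist when $g|_Y$ is replaced by a close rational piecewise affine function. Extend the latter by homogeneity. It is admissible. For $y\in Y$, we have $\min_{j\in P}g_j(ry)<1$ when $0\le r\le1$, and $g_\nu(ry)<-1$ when $r\ge1$. Thus $g\ge d$ holds nowhere. ■

**Corollary 2** *Consider rational triples with $f$ piecewise linear, and either $m=3$ or $n=5$. In each case:*

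*(a) the universally solvable triples are not recursively enumerable;*

*(b) this remains true if universal solvability is required only for the admissible $g$ that are homogeneous of degree one, or only for those that are rational piecewise linear;*

*(c) among triples having a rational piecewise linear counterexample $g$, no computable function of the triple bounds the description length of the smallest one.*

**Proof.** For the triples of Theorem 3, the three notions of universal solvability coincide. For rational piecewise linear $f$ and $g$, admissibility and solvability are decidable ([13]). Hence those triples of Theorem 3 that are not universally solvable can be enumerated. If any of (a), (b), (c) failed, the existence of a carried map would therefore be decidable. It remains to show that it is undecidable for $m=3$ and for $|P|=4$.

For $m=3$, take a complex $K$ with a simple cycle $\gamma$, and cut $\gamma$ into three arcs at vertices $p_1,p_2,p_3$. Let $K_{\{i\}}=\{p_i\}$, let $K_{\{i,j\}}$ be the arc joining $p_i$ and $p_j$, and let $K_{\{1,2,3\}}=K$. A carried map exists exactly when $\gamma$ is contractible. This is undecidable by the proof of Corollary 1.

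For $|P|=4$, we use Theorem 1.1(a) of [4] with $k=2$. It states that, for a fixed triangulation $\Sigma$ of the 2-sphere, no algorithm decides whether a simplicial map $h:A\to\Sigma$ extends continuously to a given four-dimensional complex $X\supset A$. We may assume that $\Sigma$ is the boundary of the tetrahedron on $P$. To see this, fix a simplicial homotopy equivalence from an iterated barycentric subdivision of $\Sigma$ to that boundary, subdivide $X$ equally often, and compose.

Number the vertices of $X$ from $1$ to $m$, so that $X\subset S_m$. Let $K_J$ be

- the simplex $h(J)$ with its faces, if $J$ is a simplex of $A$;
- $\Sigma$, if $J$ is a simplex of $X$ but not of $A$;
- the solid tetrahedron otherwise.

An extension of $h$ to $X$ extends further to a map from $S_m$ to the solid tetrahedron, which is a carried map. Conversely, a carried map sends $X$ into $\Sigma$, and its restriction to $A$ is homotopic to $h$ along straight lines inside the simplices $h(J)$. By the homotopy extension property, $h$ then extends to $X$. ■

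The obstacle found here is not that solutions are large or hard to locate. The proof of Lemma 2 shows that, in Theorems 2(a) and 3(a), every admissible $g$ has a solution with $\|y\|\le1$ and with $x$ equal to zero or to a unit vector. For each rational piecewise linear $g$, such a solution can be computed. What no algorithm can do is recognize, from $(f,c,d)$ alone, that a solution will always be there. We have not determined whether universal solvability is decidable for $n\le4$, or for $m=2$ when $g$ is required to be homogeneous.

**References**

[1] Bidard, C. (2015), An oddity property for two-person games, *Advanced Modeling and Optimization*, 17(2), 233-244

[2] Bidard, C., A tool for NCPs, *Advanced Modeling and Optimization*

[3] Boone, W.W. (1959), The word problem, *Annals of Mathematics*, 70, 207-265

[4] Čadek, M., Krčál, M., Matoušek, J., Vokřínek, L. and Wagner, U. (2014), Extendability of continuous maps is undecidable, *Discrete and Computational Geometry*, 51, 24-66; arXiv:1302.2370

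[5] Dantzig, G.B. and Manne, A.S. (1974), A complementarity algorithm for an optimal capital path with invariant proportions, *Journal of Economic Theory*, 9, 312-323

[6] Eaves, B.C. (1971), On the basic theorem of complementarity, *Mathematical Programming*, 1, 68-75

[7] Franek, P. and Krčál, M. (2015), Robust satisfiability of systems of equations, *Journal of the ACM*, 62(4); arXiv:1402.0858

[8] Gafni, E. and Koutsoupias, E. (1999), Three-processor tasks are undecidable, *SIAM Journal on Computing*, 28, 970-983

[9] Gowda, M.S. (2017), Polynomial complementarity problems, *Pacific Journal of Optimization*, 13, 227-241; arXiv:1609.05267

[10] Gowda, M.S. and Pang, J.-S. (1992), Some existence results for multivalued complementarity problems, *Mathematics of Operations Research*, 17, 657-669

[11] Herlihy, M. and Rajsbaum, S. (1997), The decidability of distributed decision tasks, *Proceedings of the 29th ACM Symposium on Theory of Computing*, 589-598

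[12] Novikov, P.S. (1955), On the algorithmic unsolvability of the word problem in group theory, *Trudy Matematicheskogo Instituta imeni Steklova*, 44, 1-143

[13] Tarski, A. (1951), *A Decision Method for Elementary Algebra and Geometry* (Berkeley, University of California Press)
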